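# Dimension-independent error bounds for linear complementarity problems: a complete hierarchy of local bounds and an undecidability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds for linear complementarity problems are usually derived for one subclass of $P$-matrices at a time. We determine how far this approach can go. A hierarchy of bounds based on the sparsity pattern is given. Its first two levels are at least as sharp as the standard bounds for SDD and strong $SDD_1$ matrices, and it converges exponentially to the optimal constant of every $P$-matrix. The main result is that no algorithm decides whether a scalar, constant-coefficient stencil on $\mathbb Z^3$ has an error bound independent of the grid size. This holds for one fixed nonsymmetric family $U+\theta V$ whose matrices are all positive definite and have uniformly bounded inverses. When the optimal constant of this family is finite, it is not bounded by any computable function of $\theta$. For monotone rational stencils on $\mathbb Z$ the question is decidable.

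**Keywords:** linear complementarity problems; error bound; strong $SDD_1$ matrices; Toeplitz matrices; undecidability

**Mathematics Subject Classification:** 90C33, 15B05, 65G50, 03D35

## 1. Introduction

Discretized obstacle, lubrication and optimal stopping problems lead to the linear complementarity problem $LCP(A,q)$: given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, find $x$ with

$$x\ge0,\qquad Ax+q\ge0,\qquad x^T(Ax+q)=0 .$$

If $A$ is a $P$-matrix, that is, all its principal minors are positive, there is exactly one solution $x^*$ [1]. Chen and Xiang [2] proved that

$$\|x-x^*\|_\infty\le K(A)\,\|\min\{x,Ax+q\}\|_\infty,\qquad K(A)=\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty, \tag{1.1}$$

where $D=\operatorname{diag}(d)$. We put $K(A)=\infty$ if $A$ is not a $P$-matrix.

Bounds for $K(A)$ in terms of the entries are known for many subclasses, such as SDD matrices [3], $B$-matrices [4], Nekrasov matrices [5] and classes related to $SDD_1$ matrices [6]. Geng and Sun [7], using the inverse estimate of [8], treated strong $SDD_1$ and strong $SDD_1$-$B$ matrices. Their strong $SDD_1$ bound compares each row only with the rows linked to it by a nonzero entry, and it does not involve $n$. They tested it on a Toeplitz matrix from a free boundary problem.

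In that application a single stencil generates matrices of every order, and one wants a constant valid for all of them. This raises two questions.

1. Can every such uniform bound be proved by examining a bounded neighbourhood of each row?
2. Is there a criterion, in terms of the entries of the stencil, that tells when a uniform bound exists?

In this paper we show that the first answer is yes (Theorem 1 and Corollary 1). The second answer is no, even for positive definite matrices generated by a scalar stencil on $\mathbb Z^3$ with fixed support and one parameter (Theorem 3 and Corollary 2). The linear systems in this family are uniformly well conditioned, so the obstruction comes from complementarity itself.

For a single matrix these questions are decidable, although recognizing $P$-matrices is co-NP-complete [9]. The closest undecidability results known to us concern boundedness of matrix products [10] and the spectral gap of quantum spin systems [11]. The idea of combining a fixed hierarchical tiling, in the style of [12], with an input stored in a coefficient comes from [11]. Encoding tiles as positions in a finite abelian group is in the spirit of [13]. Our localization arguments are related to limit operator methods [14] and to the decay of inverses of band matrices [15]. The new step is to make one scalar, translation-invariant complementarity condition enforce both the tiling and a test of the parameter.

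## 2. Preliminaries

Write $A_D=I-D+DA$, $r_i=\sum_{j\ne i}|a_{ij}|$ and $r_i^S=\sum_{j\in S\setminus\{i\}}|a_{ij}|$, and let $\bar S$ be the complement of $S$. The entrywise product is $x\circ y$. Positive definite means $y^TAy>0$ for $y\neq0$, with no symmetry assumed.

**Definition 1.** [8] $A$ is SDD if $|a_{ii}|>r_i$ for all $i$. It is strong $SDD_1$ if, for some set $S$:

- (a) $|a_{ii}|>r_i$ whenever $i\in\bar S$, or $i\in S$ and $r_i^{\bar S}=0$;
- (b) $(|a_{ii}|-r_i^S)|a_{jj}|>r_i^{\bar S}r_j$ whenever $i\in S$, $j\in\bar S$ and $a_{ij}\ne0$.

**Definition 2.** A *stencil* on $\mathbb Z^m$ is an operator $(Tx)_p=\sum_vt_vx_{p+v}$ with finitely many nonzero real coefficients $t_v$. Its adjoint $T^*$ has coefficients $t_{-v}$. It is *monotone* if $\langle y,Ty\rangle\ge0$ on $\ell^2(\mathbb Z^m)$. We put

$$T_n=(t_{p'-p})_{p,p'\in\{1,\dots,n\}^m},\qquad K(T)=\sup_nK(T_n),\qquad M(T)=\sum_v|t_v|\,\|v\|_\infty .$$

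Any two stencils commute.

**Definition 3.** A *tile set* is a finite set $\mathcal A$ with relations $\mathcal R_1,\mathcal R_2\subseteq\mathcal A^2$. A *tiling* is a map $\tau:\mathbb Z^2\to\mathcal A$ with $(\tau_p,\tau_{p+e_k})\in\mathcal R_k$ for all $p$ and $k=1,2$. A set of configurations on $\mathbb Z^2$ is *sofic* if it is the letter-by-letter image of the set of tilings of some tile set.

Products of sofic sets are sofic, and forbidding some letters preserves soficity. We use two published results on tilings.

**Lemma 1.** ([16]; see [17, Theorem 2 and Remark 2]) *Let a substitution replace each letter of a finite alphabet by a $2\times2$ block. The configurations whose finite patterns all occur in iterated images of letters form a sofic set.*

**Lemma 2.** ([18, Theorem 1], [19]) *Let $Y\subseteq\{0,1\}^{\mathbb Z}$ be defined by a recursively enumerable set of forbidden words. The configurations $(i,j)\mapsto y_j$ with $y\in Y$ form a sofic set.*

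For real $s,t$ let

$$\mu(s,t)=\min_{0\le d\le1}|(1-d)s+dt| .$$

This equals $\min\{|s|,|t|\}$ if $st>0$, and $0$ otherwise. It is 1-Lipschitz in each variable. The next lemma is a standard reformulation of (1.1).

**Lemma 3.** *For every real square matrix $A$,*

$$1/K(A)=\min_{\|y\|_\infty=1}\max_j\mu(y_j,(Ay)_j).$$

*For a $P$-matrix, $K(A)$ is the least constant for which (1.1) holds for all $q$ and $x$.*

*Proof.* $A$ fails to be a $P$-matrix exactly when $y\circ Ay\le0$ for some $y\ne0$ [1], and then both sides vanish. Otherwise, use $1/\|A_D^{-1}\|_\infty=\min_{\|y\|_\infty=1}\|A_Dy\|_\infty$ and minimize over each $d_j$ separately.

Now let $y$ be a minimizer. Put $x_j^*=\max\{s_j,0\}$, $w_j=\max\{-s_j,0\}$ and $q=w-Ax^*$, so that $x^*$ solves $LCP(A,q)$. As $s_j$ runs through $\mathbb R$, the $j$th residual of $x^*+y$ takes every value between $y_j$ and $(Ay)_j$. Hence its modulus can be made $\mu(y_j,(Ay)_j)$ for every $j$, which gives equality in (1.1). □

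**Lemma 4.** *A stencil $T$ has $K(T)=\infty$ if and only if $x\circ Tx\le0$ for some bounded $x\ne0$. In that case $1/K(T_n)\le4M(T)/n$ for all $n$.*

*Proof.* Suppose $K(T)=\infty$. Take minimizers from Lemma 3 along a sequence with $1/K(T_n)\to0$. Extend them by zero and translate them so that the entry at the origin has modulus 1. A pointwise limit of a subsequence is the required $x$.

Conversely, we may assume $\|x\|_\infty=1$ and $|x_0|\ge1/2$. Let $\eta_p=\max\{1-2\|p\|_\infty/n,0\}$ and $y=\eta\circ x$. Then $y$ is supported in a cube of side $n$, $\|y\|_\infty\ge1/2$, and $\|Ty-\eta\circ Tx\|_\infty\le2M(T)/n$. Thus $\mu(y_p,(Ty)_p)\le2M(T)/n$ for all $p$, and Lemma 3 applies. □

**Lemma 5.** *Let $T$ and finitely many stencils $Q_k$ satisfy $\langle y,Ty\rangle\ge c\sum_k\|Q_ky\|_2^2$ on $\ell^2(\mathbb Z^m)$, with $c>0$. Let $x\ne0$ be bounded, with $x\circ Tx\le0$. Then some pointwise limit $x'$ of multiples of translates of $x$ satisfies*

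$$\|x'\|_\infty=1,\qquad Q_kx'=0\ \text{ for all }k,\qquad x'\circ Tx'=0. \tag{2.1}$$

*Proof.* Let $0<\gamma\le1$, $\delta=\gamma^{m+1}$, $\eta_p=e^{-\delta|p|}$ and $y=\eta\circ x$, where $|p|=\|p\|_1$. Constants $C$ below do not depend on $\gamma$.

For a fixed stencil $Q$ we have $\|Qy-\eta\circ Qx\|_2\le C\delta\|y\|_2$. Apply this to $T$ and to the $Q_k$. With $\varphi_p=|x_p(Tx)_p|+\sum_k(Q_kx)_p^2$, the hypotheses give

$$\sum_p\eta_p^2\varphi_p\le C\delta\|y\|_2^2 .$$

Put

$$\Phi_p=\sum_se^{-\gamma|p-s|}\eta_s^2\varphi_s,\qquad Y_p=\max_se^{-\gamma|p-s|}y_s^2>0 .$$

Then $\sum_p\Phi_p\le C\gamma^{-m}\delta\|y\|_2^2\le C\gamma\sum_pY_p$, so $\Phi_p\le C\gamma Y_p$ for some $p$. Let $p^*$ attain the maximum defining $Y_p$. The triangle inequality and $\eta_{p^*}/\eta_s\le e^{\gamma|s-p^*|}$ give, for all $s$,

$$x_s^2\le e^{3\gamma|s-p^*|}x_{p^*}^2,\qquad \varphi_s\le C\gamma\,e^{3\gamma|s-p^*|}x_{p^*}^2 .$$

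As $\gamma\to0$, a subsequence of the vectors $(x_{p^*+s}/x_{p^*})_s$ converges pointwise to a solution of (2.1). □

## 3. Error bounds for linear complementarity problems involving arbitrary $P$-matrices

Join $i$ and $j$ when $a_{ij}\ne0$ or $a_{ji}\ne0$, and let $\operatorname{dist}$ be the distance in this graph. For $R=0,1,2,\dots$ define

$$\nu_R(A)=\min_i\ \min_{x_i=\|x\|_\infty=1}\ \max_{\operatorname{dist}(i,j)\le R}\mu(x_j,(Ax)_j). \tag{3.1}$$

For $\nu\ge0$, the inequality $\mu(s,t)\le\nu$ means that $\min\{s,t\}\le\nu$ and $\max\{s,t\}\ge-\nu$. So the inner minimum is given by $4^b$ linear programs, where $b$ is the number of rows within distance $R$ of $i$. Only those rows enter.

**Theorem 1.** *For every real square matrix $A$,*

$$\nu_0(A)\le\nu_1(A)\le\dots\le1/K(A).$$

*In particular, if $\nu_R(A)>0$, then $A$ is a $P$-matrix and $K(A)\le1/\nu_R(A)$. If $A$ is a $P$-matrix, $K=K(A)$ and $\rho=\max_ir_i$, then for $R\ge1$*

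$$\frac1K-\nu_R(A)\le\Big(\frac{\rho K}{1+\rho K}\Big)^{\lceil R/2\rceil}. \tag{3.2}$$

*Proof.* The first assertion follows from Lemma 3.

For (3.2), let $i$ and $x$ attain (3.1). Choose $d_j$ attaining $\mu(x_j,(Ax)_j)$ when $\operatorname{dist}(i,j)\le R$, and put $d_j=0$ otherwise. Let $w$ be row $i$ of $A_D^{-1}$. Let $w^{(k)}$ be $w$ with the entries at distance less than $k$ from $i$ set to zero, and put $s_k=\|w^{(k)}\|_1\le K$.

Since $wA_D=e_i^T$, for $k\ge1$ the vector $w^{(k)}A_D$ is supported at distances $k-1$ and $k$. Its entries at distance $k-1$ are the contributions of the rows at distance $k$. Its entries at distance $k$ are minus the contributions of the rows at distance $k-1$. Therefore

$$s_{k+1}\le s_k\le K\|w^{(k)}A_D\|_1\le\rho K(s_{k-1}-s_{k+1}).$$

It follows that $s_{R+1}\le K\big(\rho K/(1+\rho K)\big)^{\lceil R/2\rceil}$. Finally, $1=wA_Dx\le K\nu_R(A)+s_{R+1}$. □

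For an SDD matrix with positive diagonal, $\nu_0=\min_i\min\{1,a_{ii}-r_i\}$, which is the bound of [3]. The next level contains the bound of Geng and Sun.

**Theorem 2.** *If $A$ is a strong $SDD_1$ matrix with positive diagonal, then $1/\nu_1(A)$ is at most the bound in [7, Theorem 1].*

*Proof.* That bound is the maximum of the numbers $1/\min\{1,a_{ii}-r_i\}$ over the rows in Definition 1(a), and of

$$\eta_{ij}=\Big(\frac1{\min\{\gamma_i,1\}}+\frac{r_i^{\bar S}}{\gamma_i\min\{a_{jj},1\}}\Big)\Big/\Big(1-\frac{r_i^{\bar S}r_j}{\gamma_ia_{jj}}\Big),\qquad\gamma_i=a_{ii}-r_i^S,$$

over the pairs in Definition 1(b). Choose $i,x,D$ as in the preceding proof, with $R=1$.

*Case 1.* If row $i$ is covered by (a), then $\nu_1\ge\min\{1,a_{ii}-r_i\}$.

*Case 2.* Otherwise, choose $j\in\bar S$ with $a_{ij}\ne0$ and $|x_j|$ largest. With $\alpha=1-d_i+d_i\gamma_i$ and $\beta=1-d_j+d_ja_{jj}$, rows $i$ and $j$ give

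$$\nu_1\ge\alpha-d_ir_i^{\bar S}|x_j|,\qquad\nu_1\ge\beta|x_j|-d_jr_j .$$

Hence $\nu_1(\beta+d_ir_i^{\bar S})\ge\alpha\beta-d_id_jr_i^{\bar S}r_j$. Divide by $\alpha\beta$ and use $\alpha\ge\min\{\gamma_i,1\}$, $\beta\ge\min\{a_{jj},1\}$, $d_i/\alpha\le1/\gamma_i$ and $d_j/\beta\le1/a_{jj}$. This gives $\nu_1\ge1/\eta_{ij}$. □

For a stencil $T$, the inner problem in (3.1) depends only on the position of $i$ relative to nearby faces of the cube. So $\nu_R(T_n)$ is constant beyond a computable value of $n$. Thus $\nu_R(T):=\min_n\nu_R(T_n)$ is a computable rational number when $T$ is rational. Theorem 1 now gives the following.

**Corollary 1.** *For every stencil, $\nu_R(T)$ increases to $1/K(T)$. Thus $K(T)<\infty$ if and only if $\nu_R(T)>0$ for some $R$.*

**Example 1.** Let $A=\operatorname{tridiag}(-c,1,c)$ with $c>1/2$. For large $n$ this is not an $H$-matrix, and hence not strong $SDD_1$. Let $i,x$ attain $\nu_1$. If $x_{i+1}=-s<0$, then $(Ax)_{i+1}\le-s$, so $s\le\nu_1$. Similarly $x_{i-1}\le\nu_1$. Row $i$ then gives $\nu_1\ge1-2c\nu_1$. Hence $K(A)\le1+2c$ for every $n$.

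**Example 2.** Let $A=\operatorname{tridiag}(-0.5,3,-2.3)$ with $n=500$, as in [7, Example 2]. Here $\nu_0=0.2$. The vector $y_j=\min\{j,501-j\}/250$ has $\|Ay\|_\infty\le0.2+2.8/250$, so $4.7\le K(A)\le5$. The value $2.2677$ reported in [7] is only the term $\eta_{499,500}$; the full bound of that paper gives $5$.

## 4. Error bounds for linear complementarity problems involving positive definite Toeplitz matrices

Let $\Delta$ be the seven-point Laplacian on $\mathbb Z^3$. The stencil $I-\Delta$ describes an implicit Euler step of length $h^2$ for the parabolic obstacle problem on a grid of width $h$.

**Theorem 3.** *Let $\mathcal H$ be a recursively enumerable set of positive integers, and let $\ell\ge1$. There are rational stencils $U,V$ on $\mathbb Z^3$, constants $c,C>0$, and a computable strictly increasing sequence of rationals $\theta_k\in(0,1)$ with limit $\theta_\infty$, such that $T^\theta=U+\theta V$ has the following properties for every $\theta\in[0,1]$.*

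- (i) *$T^\theta$ agrees with $I-\Delta$ on all polynomials of degree less than $2\ell$.*
- (ii) *Every $T_n^\theta$ is positive definite, and $\|(T_n^\theta)^{-1}\|_\infty\le C$.*
- (iii) *Let $\Theta=\{\theta_k:k\notin\mathcal H\}\cup\{\theta_\infty\}$. If $\theta\notin\Theta$, then $K(T^\theta)<\infty$. If $\theta\in\Theta$, then $K(T_n^\theta)\ge cn$ for all $n$.*

The proof uses three lemmas. The first builds tilings that determine a real number. The second encodes tilings as point sets with prescribed differences. The third expresses both conditions as one complementarity equation.

**Definition 4.** A *wired tile set* is a tile set with two maps $\kappa,\pi:\mathcal A\to\{0,1\}$. A tiling $\tau$ defines a graph with row vertices $(p,1)$ and column vertices $(p,2)$, where $p\in\mathbb Z^2$. Each $(p,k)$ is joined to $(p\pm e_k,k)$. A *rung* joins $(p,1)$ to $(p,2)$ when $\kappa(\tau_p)=1$. The vertex $(p,1)$ is a *probe* when $\pi(\tau_p)=1$.

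Let $W$ be the adjacency operator and $f$ the indicator of the probes. All degrees are at most 3. So for $\lambda\ge4$ the equation $(\lambda I-W)u=f$ has exactly one bounded solution,

$$u=\sum_{j\ge0}\lambda^{-j-1}W^jf,\qquad0\le u\le1. \tag{4.1}$$

We say that $\tau$ *reads* $\theta$ if $u=\theta$ at every probe.

**Lemma 6.** *There is a wired tile set, depending only on $\mathcal H$, with the following property. For every integer $\lambda\ge4$ there is a computable strictly increasing sequence of rationals $\theta_k\in(0,1)$, with limit $\theta_\infty$, such that some tiling reads $\theta$ if and only if $\theta\in\{\theta_k:k\notin\mathcal H\}\cup\{\theta_\infty\}$.*

*Proof.* *Step 1: the graphs.* Let $\operatorname{val}$ be the 2-adic valuation, and fix 2-adic integers $\alpha,\beta$. Give column $i$ the *level* $\operatorname{val}(i+\alpha)$, and row $j$ the level $\operatorname{val}(j+\beta)$. At most one row and one column have infinite level.

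For $1\le k\le\infty$, let $G_k$ have a rung wherever a row of finite level $l<k$ crosses a column of level $l$ or $l+1$. Its probes are the row vertices at the crossings of two lines of level 0.

We assign types to the vertices on lines of finite level $l$.

- A row vertex has type $(\mathrm{row},l,s)$, where $s\in[0,2^{l+1}]$ is its distance to the nearest column of level $l+1$.
- A column vertex has type $(\mathrm{col},l,s)$, where $s\in[0,2^l]$ is its distance to the nearest row of level $l$.

The two neighbours of a vertex along its line have last entries $s\pm1$, reflected at the ends of the range. For $l<k$ the rungs join

$$(\mathrm{row},l,2^l)\ \text{ to }\ (\mathrm{col},l,0),\qquad(\mathrm{row},l,0)\ \text{ to }\ (\mathrm{col},l+1,2^l),$$

and every vertex of these types carries such a rung. The probes are exactly the vertices of type $(\mathrm{row},0,1)$.

Thus the type of a vertex determines the types of its neighbours. By (4.1), $u$ depends only on the type. So it has one value $\theta_k$ at all probes, independent of $\alpha$ and $\beta$. For finite $k$, only finitely many types are connected to a probe. Hence $\theta_k$ is obtained from an explicit finite SDD system with integer coefficients.

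The series (4.1) counts walks ending at probes. In $G_k$ each probe is connected to a column of level $k$, and this column gains rungs in $G_{k+1}$. Hence $\theta_k<\theta_{k+1}$. By monotone convergence, $\theta_k\to\theta_\infty$.

*Step 2: the levels.* For $i,j\ge1$ let $\mathsf s(i,j)=(i\bmod2,\ j\bmod2,\ \chi)$. Here $\chi=\operatorname{val}(i)-\operatorname{val}(j)$ if this is 0 or 1, and $\chi=*$ otherwise. The third entries of $\mathsf s$ at

$$(2i,2j),\qquad(2i-1,2j-1),\qquad(2i-1,2j)$$

are $\chi$, $0$ and $*$. At $(2i,2j-1)$ the third entry is $1$ for odd $i$ and $*$ for even $i$. So $\mathsf s$ is generated from $\mathsf s(1,1)$ by a $2\times2$ substitution on the letters that occur in it.

By Lemma 1, the nonempty set $\mathcal X$ of configurations whose finite patterns occur in $\mathsf s$ is sofic. Each element of $\mathcal X$ is a limit of translates of $\mathsf s$. Along a subsequence, the translation vectors converge 2-adically to some $(\alpha,\beta)$. The letters are then given by the same rule in terms of the levels, except possibly where two lines of infinite level cross.

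*Step 3: the choice of $k$.* Mark each row and each column as live or dead. Forbid two successive dead rows to be at distance $2^k$ with $k\in\mathcal H$. These markings form a sofic set by Lemma 2. Take its product with $\mathcal X$ and impose three rules on single letters:

- rows of level 0 are live;
- where $\chi=0$, the row and the column have the same mark;
- where $\chi=1$ and the column is live, the row is live.

The resulting set is the image of the tilings of some tile set. Put $\kappa=1$ where $\chi\in\{0,1\}$ and the row is live. Put $\pi=1$ where both parities are odd.

By the rules, there is $1\le k\le\infty$ such that a line of finite level is live exactly when its level is less than $k$. The graph is then $G_k$, apart from a possible rung between two lines of infinite level, which are not connected to any probe.

If $k$ is finite, there are successive dead rows at distance $2^k$, so $k\notin\mathcal H$. Conversely, every finite $k\notin\mathcal H$ occurs: mark as dead exactly the lines of level at least $k$. Marking all lines live gives $k=\infty$. □

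Fix this tile set. Let $\Lambda=\mathcal A\times(\mathbb Z/3)^2\times\{1,\dots,6\}$ be the set of *labels*. We call the three entries of a label its tile, colour and index. Assign to the labels distinct powers $g_a\in\{4,4^2,\dots,4^{|\Lambda|}\}$, and put

$$N=4^{|\Lambda|+1}+1,\qquad\Gamma=\mathbb Z^2\times\mathbb Z/N .$$

The number $N$ is odd and prime to 3. By uniqueness of expansions in base 4,

$$g_a+g_{a'}+g_{a''}\bmod N\quad\text{determines the multiset }\{a,a',a''\}. \tag{4.2}$$

A triple $(v,a,b)$, with $v\in\mathbb Z^2$, $\|v\|_\infty\le2$ and labels $a\ne b$, is *legal* if the following hold:

- if $v=0$, then $a$ and $b$ have the same tile and colour;
- if $v=e_k$, then the tiles of $(a,b)$ form a pair in $\mathcal R_k$;
- if $v=-e_k$, then the tiles of $(b,a)$ form a pair in $\mathcal R_k$.

Its *displacement* is $(v,g_b-g_a)\in\Gamma$. By (4.2), the displacement determines the triple. Let $\mathcal F=-\mathcal F$ be the set of nonzero $(v,g)\in\Gamma$ with $\|v\|_\infty\le2$ that are not displacements of legal triples.

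Call $X\subset\Gamma$ *admissible* if it has six points in every fibre $\{p\}\times\mathbb Z/N$ and no two of its points differ by an element of $\mathcal F$. For a tiling $\tau$ and a colouring $\psi:\mathbb Z^2\to(\mathbb Z/3)^2$, let

$$X(\tau,\psi)=\{(p,g_{(\tau_p,\psi_p,i)}):p\in\mathbb Z^2,\ 1\le i\le6\}.$$

This set is admissible when $\psi_p=p\bmod3$.

**Lemma 7.** *After a translation and possibly the reflection $\xi\mapsto-\xi$, every admissible set has the form $X(\tau,\psi)$ with $\tau$ a tiling.*

*Proof.* Let $\mathbf e_a$ be the unit vectors of $\mathbb Z^\Lambda$. If $\xi,\xi'\in X$ and $\xi'-\xi$ is the displacement of $(v,a,b)$, put $\delta(\xi,\xi')=\mathbf e_b-\mathbf e_a$.

Consider the points of $X$ above a $3\times3$ square. There $\delta$ is defined for all distinct pairs, and (4.2) gives

$$\delta(\xi,\xi')+\delta(\xi',\xi'')=\delta(\xi,\xi'').$$

Fix one such point $\xi_0$. Any two of the vectors $\delta(\xi_0,\xi)=\mathbf e_b-\mathbf e_a$ differ by a nonzero vector of the same form. So their pairs $(a,b)$ agree in exactly one coordinate. This must be the same coordinate throughout, because a pair that agrees in a coordinate with both $(a,b)$ and $(a,b')$, where $b\ne b'$, begins with $a$.

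Hence there are a sign $\varepsilon$ and distinct labels $a(\xi)$ with

$$\delta(\xi,\xi')=\varepsilon\,(\mathbf e_{a(\xi')}-\mathbf e_{a(\xi)})$$

above the square. The values of $\delta$ on any three points determine $\varepsilon$ and the labels of those points. Adjacent squares overlap, so $\varepsilon$ and $a(\xi)$ do not depend on the square.

Reflection reverses $\varepsilon$, so we may assume $\varepsilon=1$. Then the last coordinate of $\xi$ minus $g_{a(\xi)}$ is constant on $X$, and a translation makes it zero. Legality now says that each fibre carries one tile, one colour and all six indices, and that the tiles form a tiling. □

We next define convolution operators on $\Gamma$. Let $E$ sum over the fibre, so that $(Ez)(p,g)=\sum_{g'}z(p,g')$. Let $(Fz)(\xi)=\sum_{\phi\in\mathcal F}z(\xi+\phi)$. In $\mathbb R^6$ put

$$w_1=e_1-e_2,\quad w_2=e_3-e_4,\quad w_3=e_5+e_6,\quad w_4=e_5-e_6 .$$

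For a tile $t$, define the symmetric matrix with zero diagonal

$$Z_t=-\kappa(t)(w_1w_2^T+w_2w_1^T)-\pi(t)(w_1w_3^T+w_3w_1^T)+2\theta\pi(t)(e_5e_6^T+e_6e_5^T).$$

Define $B_\theta$ by its coefficient at the displacement of a legal triple $(v,a,b)$ with indices $i,j$:

- it is $(Z_t)_{ij}$ if $v=0$ and the common tile is $t$;
- it is $-(w_kw_k^T)_{ij}$ if $v=\pm e_k$.

All other coefficients are zero. The operators $E$, $F$ and $B_\theta$ have even kernels.

Choose integers $c_0\ge1$ and $L\ge2$ with $\|B_\theta\|_\infty\le c_0$ and $\|25c_0F+B_\theta\|_\infty\le L/8$ for all $\theta\in[0,1]$. Set

$$H=L(6I-E)+25c_0F+B_\theta,\qquad\lambda=3L .$$

**Lemma 8.** *Let $\theta\in[0,1]$. There is a bounded $z\ne0$ on $\Gamma$ such that*

$$Ez\ \text{is constant},\qquad z\circ Hz=0 \tag{4.3}$$

*if and only if some tiling reads $\theta$. For every such $z$, the support meets all fibres and $Hz\ne0$.*

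*Proof.* Let $z$ satisfy (4.3), with support $X$. On $X$ we have $Hz=0$, and so $|6z-Ez|\le\|z\|_\infty/8$. Thus the constant $Ez$ is nonzero, and we scale it to 6. Then $\|z\|_\infty\le48/47$, and $|z-1|\le1/47$ on $X$.

Since the fibre sums equal 6, each fibre contains exactly six points of $X$. At any other point, $Hz\le-6L+L/4<0$. This proves the last assertion.

Add the six equations $Hz=0$ in one fibre. The terms from $L(6I-E)$ cancel, and those from $B_\theta$ total at most $12c_0$ in modulus. Since $z\ge0$, one difference in $\mathcal F$ would contribute at least $25c_0\cdot46/47>12c_0$. Hence $X$ is admissible.

Condition (4.3) is invariant under translations and reflection. By Lemma 7 we may therefore assume $X=X(\tau,\psi)$. Let $z_p\in\mathbb R^6$ list the values of $z$ on the points of $X$ above $p$, ordered by index. The equations on $X$ are

$$6L(z_p-\mathbf 1)+Z_{\tau_p}z_p-\sum_{k=1}^2w_kw_k^T(z_{p+e_k}+z_{p-e_k})=0. \tag{4.4}$$

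They show that entries 1 and 2 of $z_p$ sum to 2, and so do entries 3 and 4. As $\mathbf 1^Tz_p=6$, we can write

$$z_p=\mathbf 1+u(p,1)w_1+u(p,2)w_2+u'(p)w_4. \tag{4.5}$$

The components of (4.4) along $w_1$ and $w_2$, along $w_3$, and along $w_4$ are, respectively,

$$(\lambda I-W)u=f,\qquad\pi(\tau_p)\big(\theta-u(p,1)\big)=0,\qquad\big(6L-2\theta\pi(\tau_p)\big)u'(p)=0 .$$

Since $u$ is bounded, $\tau$ reads $\theta$.

Conversely, let $\tau$ read $\theta$, and take $\psi_p=p\bmod3$. Define $z$ on $X(\tau,\psi)$ by (4.5), with $u$ from (4.1) and $u'=0$. Put $z=0$ elsewhere. Then $Ez=6$, $Fz=0$ on $X(\tau,\psi)$, and (4.4) holds. This gives (4.3). □

*Proof of Theorem 3.* Take the sequence $\theta_k$ from Lemma 6 with $\lambda=3L$. Lift $E$ and $H$ to self-adjoint stencils on $\mathbb Z^3$ by placing the coefficient of $(v,g)$ at $(v,3g)$, where $|g|<N/2$. Let $\sigma_1,\sigma_2,\sigma_3$ be the unit shifts, and let $\omega=\sigma_3^N$. Define

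$$Q_0=\omega^{-1}+I+\omega,\qquad Q_k=(\sigma_k-I)E\quad(k=1,2),$$

$$J=(\omega-\omega^{-1})H,\qquad\Pi=(I-Q_0^2/9)^\ell,$$

$$T^\theta=(I-\Pi)(I-\Delta)+\Pi\,(Q_1^*Q_1+Q_2^*Q_2+J). \tag{4.6}$$

This has the form $U+\theta V$ with $U,V$ rational.

*Step 1: consistency and definiteness.* The stencil $I-Q_0^2/9$ is even and annihilates constants, so it lowers the degree of a polynomial by at least two. Since $T^\theta-(I-\Delta)$ is a multiple of $\Pi$, (i) follows.

The stencil $\Pi J$ is skew-adjoint. Denote Fourier symbols by hats, and put $\hat G=|\hat Q_1|^2+|\hat Q_2|^2$. We have $0\le\hat\Pi\le1$, so

$$\operatorname{Re}\hat T^\theta\ge(1-\hat\Pi)+\hat\Pi\hat G\ge\max\Big\{\frac{\hat Q_0^2}9,\ \frac{\hat G}{1+\max\hat G}\Big\}.$$

Thus $T^\theta$ satisfies the hypothesis of Lemma 5 with $Q_0,Q_1,Q_2$. Moreover, $Q_0y\ne0$ for every finitely supported $y\ne0$. Hence each $T_n^\theta$ is positive definite.

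*Step 2: the error constant.* On the common kernel of the $Q_k$ we have $T^\theta=J$. By Lemmas 4 and 5, $K(T^\theta)=\infty$ exactly when some bounded $x\ne0$ satisfies

$$Q_0x=Q_1x=Q_2x=0,\qquad x\circ Jx=0. \tag{4.7}$$

If $Q_0x=0$, then $x$ has period $3N$ in the third coordinate. Since $N$ is prime to 3, $x$ is described by three *slices* on $\Gamma$:

$$z^{(s)}(p,g)=x(p,3g+Ns)\quad(s\in\mathbb Z/3),\qquad z^{(0)}+z^{(1)}+z^{(2)}=0 .$$

The equations $Q_1x=Q_2x=0$ say that each $Ez^{(s)}$ is constant. The slices of $Jx$ are $Hz^{(s+1)}-Hz^{(s-1)}$.

Suppose (4.7) holds, and fix $\xi\in\Gamma$. The values of $x$ and of $Jx$ above $\xi$ form two triples with zero sum and disjoint supports. A nonzero triple with zero sum has at least two nonzero entries, so one of the two triples vanishes. If the second vanishes, the numbers $Hz^{(s)}(\xi)$ are equal and sum to zero, so they all vanish. Hence every slice satisfies (4.3).

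Conversely, if $z$ satisfies (4.3), the slices $(z,-z,0)$ define a solution of (4.7).

By Lemmas 6 and 8, $K(T^\theta)=\infty$ if and only if $\theta\in\Theta$. The linear lower bound follows from Lemma 4, because $M(T^\theta)$ is bounded on $[0,1]$. This proves (iii).

*Step 3: the inverses.* Suppose that $\|(T_n^\theta)^{-1}\|_\infty$ is unbounded in $(n,\theta)$. Normalize, translate and pass to a limit as in Lemma 4. We obtain $\theta\in[0,1]$, a product $\Omega$ of three possibly infinite intervals, and a bounded $x\ne0$ with

$$x=0\ \text{ off }\Omega,\qquad T^\theta x=0\ \text{ on }\Omega .$$

In particular $x\circ T^\theta x=0$. Replace $x$ by the vector from Lemma 5, and $\Omega$ by a subsequential limit of the corresponding translates. The displayed conditions persist, and now (4.7) also holds.

By Lemma 8, the support of $x$ projects onto $\mathbb Z^2$. It is also periodic in the third coordinate. Hence $\Omega=\mathbb Z^3$ and $Jx=0$. As in Step 2, this gives $Hz^{(s)}=0$ for every $s$, which contradicts the last assertion of Lemma 8. This completes (ii). □

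**Corollary 2.** *Let $\mathcal H$ be the halting set, and let $T^\theta$ be the family of Theorem 3.*

- (a) *The set of rational $\theta\in[0,1]$ with $K(T^\theta)<\infty$ is recursively enumerable but not decidable.*
- (b) *No computable function $\Psi:\mathbb Q\cap[0,1]\to\mathbb N$ satisfies $K(T^\theta)\le\Psi(\theta)$ whenever $K(T^\theta)$ is finite. Nor does any computable function bound the least $R$ with $\nu_R(T^\theta)>0$, when such an $R$ exists.*
- (c) *Among stencils supported in the fixed finite set $\operatorname{supp}U\cup\operatorname{supp}V$, the property $K(T)<\infty$ is not described by any finite Boolean combination of polynomial inequalities in the coefficients. This remains true if finitely many quantified real parameters are allowed.*

*Proof.* (a) Enumerability follows from Corollary 1. Undecidability follows because $K(T^{\theta_k})<\infty$ exactly when $k\in\mathcal H$.

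(b) Given $\Psi$, choose $n>4M(T^\theta)\Psi(\theta)$. By Lemma 4, $K(T^\theta)<\infty$ if and only if $K(T_n^\theta)\le\Psi(\theta)$. By Lemma 3, finitely many linear programs decide this inequality, which contradicts (a). A computable bound on $R$ would contradict (a) by Corollary 1.

(c) By Tarski's theorem [20], such a description would make $\Theta$ a finite union of points and intervals. But $\Theta$ is countably infinite. □

The dimension matters, as the last theorem shows.

**Theorem 4.** *For monotone rational stencils $T$ on $\mathbb Z$, it is decidable whether $K(T)<\infty$.*

*Proof.* Let $Q=(T+T^*)/2$. If $Q=0$, then $T$ annihilates constants, and $K(T)=\infty$ by Lemma 4.

Otherwise $\|Qy\|_2^2\le\|Q\|_2\langle y,Ty\rangle$. By Lemmas 4 and 5, $K(T)=\infty$ exactly when some bounded real $x\ne0$ has $Qx=0$ and $x\circ Tx=0$.

The bounded solutions of $Qx=0$ are $x_p=\sum_{k=1}^sc_k\zeta_k^p$, where the $\zeta_k$ are the distinct zeros of modulus one of the Laurent polynomial of $Q$. Then $x\circ Tx$ is a combination of at most $s^2$ exponentials. It therefore vanishes identically once it vanishes for $0\le p<s^2$. The existence of suitable $c_k$ is thus a first-order statement with real algebraic coefficients, which is decidable [20]. □

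## 5. Conclusions

The SDD and strong $SDD_1$ bounds are covered by the first two levels of a hierarchy of local bounds, and this hierarchy certifies every stencil that has a uniform error bound. The level required cannot be bounded in advance. For one positive definite family on $\mathbb Z^3$, the existence of a uniform bound is equivalent to the halting problem. Consequently, every algorithmically checkable sufficient condition for a uniform bound misses infinitely many members of this family that have one.

The stencils constructed here are very wide and nonsymmetric, and no undecidability is claimed for narrow stencils such as the 27-point ones. For scalar monotone stencils, the problem is decidable in dimension one and undecidable in dimension three. Dimension two is not settled here.
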